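# PAC Learning Linear Thresholds from Weakly Dependent Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), the learner sees bags of feature-vectors and only the fraction of positive labels in each bag. Properly learning a linear threshold function (LTF) from worst-case bags is NP-hard, already when each bag has one positive and one negative instance. Brahmbhatt, Saket and Raghuveer gave an efficient algorithm under two assumptions: the feature-vectors are Gaussian, and those in a bag are independent given their labels.

For bags of fixed size, we remove the first assumption and almost all of the second. The feature distribution is arbitrary and there is no margin. Only a $\lambda$-fraction of the bags is formed independently, and an adversary groups the rest. If each bag has an odd number of positives and an odd number of negatives, we properly learn the LTF to error $\varepsilon$ in time polynomial in the dimension, $1/\lambda$ and $1/\varepsilon$. For every other label proportion we obtain quasi-polynomial time. The algorithms round a convex relaxation by evaluating its solution at points of large Tukey depth. We also prove a statistical query lower bound: the exponent of the dimension must grow with the bag size, even when $99.9\%$ of the bags are independent.

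## 1 Introduction

In *learning from label proportions* (LLP), feature-vectors (instances) arrive in groups called *bags*. The learner is told how many instances of a bag are positive, but not which ones, and must produce a classifier for single instances. Our targets are *linear threshold functions* (LTFs) $f(x)=\mathsf{pos}(L(x))$. Here $L$ is an affine function on $\mathbb R^d$, and $\mathsf{pos}(t)$ is $1$ for $t>0$ and $0$ otherwise. A hypothesis *satisfies* a bag if it gives the bag the right number of positives.

Saket [18, 19] showed that this problem is intractable in the worst case. Even if every bag is a pair with one positive and one negative instance, it is NP-hard to find an LTF satisfying a $(1/2+\varepsilon)$-fraction of them. Brahmbhatt, Saket and Raghuveer [8] asked whether natural bag distributions are easier. They gave a polynomial time learner for bags made of $k$ independent positive and $q-k$ independent negative draws from a Gaussian, and left other distributions and other classifiers open.

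The independence assumption is at least as restrictive as the Gaussian one, because bags are often formed by place, time or user. We show that a small amount of randomness in the grouping is enough, whatever the feature distribution.

**Our Learner** (Informal): Fix $q$ and $k$. Take any distribution on bags of size $q$ with $k$ positives under an unknown LTF. Regroup a $\lambda$-fraction of the bags at random, keeping their label counts, and hide which bags these are. Then an LTF of instance-level error $\varepsilon$ can be found in time

- $\mathrm{poly}(d,1/\lambda,1/\varepsilon)$ if $k$ and $q-k$ are odd, and
- $d^{O(\log d)}\,\mathrm{poly}(1/\lambda,1/\varepsilon)$ for every $k$.

The LTF also satisfies all but a $q\varepsilon$-fraction of the bags, the adversarial ones included. The first case covers $(q,k)=(2,1)$, so an inverse-polynomial amount of regrouping makes the NP-hard problem above tractable.

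### 1.1 Related Work

Yu et al. [21] formalized LLP as a learning problem. Estimators for bags whose instances are drawn from common class-conditional distributions appear in [16, 15]. The worst-case theory for LTFs is due to Saket [18, 19]. For pairs, our semidefinite program is the one in [18], where it is rounded by a random hyperplane. The algorithm of [8] compares two covariance matrices, using an identity that holds for independent instances. It is polynomial in $q$, and ours are not.

The closest work outside LLP is on co-training, where an example is a pair of views with a common label. If the views are independent given the label, a weak predictor on one view supplies randomly corrupted labels for the other (Blum and Mitchell [6]). Balcan and Blum [3] used this to learn LTFs under arbitrary distributions. With dependent views the corruption is no longer random. Following Abney [1], Blum and Mansour [5] studied *weak dependence*, and our condition is its analogue for bags. Their algorithm handles two views and homogeneous separators, and needs an inverse-polynomial margin and center of mass at the origin. We need none of these restrictions. On the other hand, we use the fact that one LTF labels the whole bag, whereas co-training allows one per view.

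A bag's label is also a function of $q$ halfspaces. The best distribution-free learners that we know of for such functions take time $2^{\widetilde O(\sqrt d)}$ for fixed $q$ [2, 14]. They do not return an instance classifier.

Sections 1.2–1.4 give the model, the results and an overview. Section 2 collects tools, and Section 3 gives a subroutine common to both algorithms. Sections 4–6 prove the three theorems.

### 1.2 Problem Definition

Let $d\ge2$, and let $X\subset\mathbb Q^d$ be the set of vectors whose coordinates have at most $b$ bits. The parameter $b$ affects only running times. Let $1\le k\le q-1$. We list the instances of a bag in uniformly random order. Thus a *$(q,k)$-bag distribution* for $f$ is a permutation-invariant distribution $\mathcal P$ on tuples $(x_1,\dots,x_q)\in X^q$ with $\sum_i f(x_i)=k$.

Let $\mathcal D$ be the law of $x_1$, and let $\mathcal D_a$ be $\mathcal D$ conditioned on $f=a$. The *bag oracle* $\mathcal O=\mathsf{Ex}(f,\mathcal D,q,k)$ of [8] draws $k$ instances from $\mathcal D_1$ and $q-k$ from $\mathcal D_0$, all independently, and shuffles them.

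**Definition 1.1 (Weak dependence).** For $\lambda\in(0,1]$, the distribution $\mathcal P$ is *$\lambda$-weakly dependent* if $\mathcal P(E)\ge\lambda\,\mathcal O(E)$ for every $E\subseteq X^q$.

Equivalently, $\mathcal P=\lambda\mathcal O+(1-\lambda)\mathcal H$, where $\mathcal H$ is an arbitrary bag distribution with the same $\mathcal D_0$ and $\mathcal D_1$. The model of [8] has $\lambda=1$, and the worst case corresponds to $\lambda=0$. For another example, take any bag distribution and independently replace each instance, with probability $p$, by a fresh one of the same class. The result is $p^q$-weakly dependent.

Put $\mathrm{err}(h)=\max_{a}\Pr_{x\sim\mathcal D_a}[h(x)\ne a]$. This bounds the error under every mixture of $\mathcal D_0$ and $\mathcal D_1$. We call $h$ *$\varepsilon$-accurate* if $\mathrm{err}(h)\le\varepsilon$, or if $k=q/2$ and $\mathrm{err}(1-h)\le\varepsilon$. As noted in [8], balanced bags cannot distinguish $f$ from $1-f$.

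### 1.3 Our results

The first theorem is proved in Section 4.

**Theorem 1.2.** *Let $k$ and $q-k$ be odd. There is an algorithm that takes $\lambda,\varepsilon,\delta$ and iid bags from any $\lambda$-weakly dependent $(q,k)$-bag distribution for an LTF, and outputs an $\varepsilon$-accurate LTF with probability at least $1-\delta$. It uses*
$$(qd)^{O(q)}\,\mathrm{poly}(1/\lambda,1/\varepsilon,\log(1/\delta))$$
*bags, and time polynomial in this quantity and $b$.*

The second, proved in Section 5, covers every label proportion.

**Theorem 1.3.** *For every $1\le k\le q-1$, the conclusion of Theorem 1.2 holds with the bound*
$$d^{O(q^4\log d)}\,\lambda^{-O(q)}\,\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$

Since the feature distribution is arbitrary, both theorems extend to polynomial thresholds of constant degree by expanding in monomials.

**Remark (Several label proportions).** Suppose the data contain $\lambda$-weakly dependent bags of types $(q,k)$ and $(q',k')$ with the same $\mathcal D_0,\mathcal D_1$, where $k$ and $q'-k'$ are odd. If neither type meets the parity condition of Theorem 1.2, then the union of one bag of each type does, and it is $\lambda^2$-weakly dependent. In particular, any two consecutive label counts give polynomial time.

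A *statistical query* (SQ) algorithm [13] sees no bags. It submits functions $X^q\to[-1,1]$ and receives their expectations under $\mathcal P$ up to an additive tolerance. The next theorem, proved in Section 6, rules out $\mathrm{poly}(d,q)$ complexity for such algorithms, even under very slight dependence.

**Theorem 1.4.** *There is an absolute constant $c>0$ with the following property. Let $1\le k\le q-1$ and $\xi\in(0,1/2]$, and let $d$ and $b$ be large enough in terms of $q$ and $\xi$. Suppose an SQ algorithm makes $Q$ queries of tolerance $\zeta$. Suppose that on every $(1-\xi)$-weakly dependent $(q,k)$-bag distribution for an LTF, it returns a $\frac14$-accurate hypothesis, of any form, with probability at least $2/3$. Then*
$$Q/\zeta^2\ \ge\ d^{\,c\sqrt{q/\log(q/\xi)}}.$$

### 1.4 Our Techniques

Averages over bags are unreliable when an adversary forms most of them. We use inequalities that hold on *every* bag instead. By weak dependence, these also hold on almost every oracle bag.

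**Rounding at deep points.** The product $\prod_iL(x_i)$ has the same sign on all bags. We relax it to an arbitrary multi-affine function $T$ with this property. Such a $T$ may be far from a product. However, its sign on typical oracle bags determines its sign at points of large Tukey depth in the two classes. Given one deep point of each class, we substitute them for all but one argument, and a linear program yields an accurate LTF. It remains to find the two deep points without labels.

**Theorem 1.2: $k$ and $q-k$ odd.** Here we may also require $T$ to be positive semidefinite. Then $T$ is negative on bags and nonnegative on tuples whose two halves agree. Flipping one label of a bag makes both counts even. Consequently, fixing $q-1$ arguments of $T$ at random instances often leaves a halfspace that contains a $1/(d+1)$-fraction of one class and almost none of the other. This works for either class.

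**Theorem 1.3: all $k$.** When a count is even, the sign of the product does not distinguish a bag from some monochromatic tuples. After a Forster transform, we construct a polynomial of degree $O(q\log d)$ per instance that is nonpositive on all bags and has positive mean under $\mathcal D^q$. The construction reweights by even powers, an idea used in [4]. A hybrid argument, in the spirit of Vadhan's reduction from learning to refutation [20], turns any such polynomial into an almost pure region for one class. The bags then supply instances of the other class.

**Theorem 1.4: the lower bound.** As in the hardness of Massart halfspaces [10], we start from two moment-matching distributions that a low-degree threshold almost separates. We cancel the remaining discrepancy exactly, using a slight dependence inside the bag. The resulting distribution is hidden as in the planted constraint satisfaction problems of [12].

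## 2 Preliminaries

Put $n=d+1$ and $\bar x=(x,1)$, and write $L(x)=w^{\mathsf T}\bar x$. Since $X$ is finite, we may assume that $L\ge1$ on positive instances and $L\le-1$ on negative ones. These are linear inequalities in $w$, so we may also assume that $w$ has $\mathrm{poly}(d,b)$ bits. We sample $\mathcal D$ by taking the first instance of a fresh bag. In our algorithms, a run returns nothing if a program is infeasible or too few instances are collected.

A pattern $y\in\{0,1\}^q$ is *legal* if it has $k$ ones. Write $\mathcal D_y=\mathcal D_{y_1}\times\dots\times\mathcal D_{y_q}$. The oracle is the average of $\mathcal D_y$ over legal patterns, so
$$\mathcal P\ge\lambda2^{-q}\,\mathcal D_y\qquad\text{for every legal }y. \tag{1}$$
Also, independent draws from $\mathcal D$ match any prescribed part of a legal pattern with probability at least
$$(k/q)^k(1-k/q)^{q-k}\ge2^{-q}. \tag{2}$$

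**Uniform convergence.** We use two standard facts about a class of sets of VC dimension $V$ [7, 22]. Each holds with probability at least $1-\delta$.

- (VC1) A sample of size $O((V\log(2/\beta)+\log(1/\delta))/\beta)$ meets every set of measure at least $\beta$.
- (VC2) A sample of size $O((V+\log(1/\delta))/\beta^2)$ estimates the measure of every set to within $\beta$.

**Lemma 2.1.** *Fix a linear space of functions on $X^q$ of dimension at most $N$. Draw*
$$m(N,\beta)=O\!\left(\frac{2^qN}{\lambda\beta}\log\frac{2^q}{\lambda\beta}\right)$$
*bags from $\mathcal P$. With probability at least $0.9$, the following hold for every $T$ in the space and every legal $y$. If $T<0$ on the sample, then $\mathcal D_y(T\ge0)\le\beta$. If $T\le0$ on the sample, then $\mathcal D_y(T>0)\le\beta$.*

*Proof.* The sets $\{T\ge0\}$ have VC dimension at most $N$, and so do the sets $\{T>0\}$. Apply (VC1) at measure $\lambda2^{-q}\beta$, and then (1). ∎

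**Depth.** The *(Tukey) depth* of $z\in\mathbb R^d$ for a distribution $\mu$ is the infimum of $\mu(H)$ over closed halfspaces $H\ni z$. Every distribution has a *centerpoint*, that is, a point of depth at least $1/n$ [17]. A function of several vectors is *multi-affine* if it is affine in each of them. The multi-affine functions on $(\mathbb R^d)^q$ form a space of dimension $n^q$.

**Lemma 2.2.** *Let $T$ be multi-affine, let $z_i$ have depth at least $\tau$ for $\mu_i$, and suppose $T(z_1,\dots,z_j)\ge0$. Then $T(x_1,\dots,x_j)\ge0$ with probability at least $\tau^j$ over independent $x_i\sim\mu_i$.*

*Proof.* Suppose $T(x_1,\dots,x_{i-1},z_i,\dots,z_j)\ge0$. The set of $x$ with $T(x_1,\dots,x_{i-1},x,z_{i+1},\dots,z_j)\ge0$ is a closed halfspace containing $z_i$, or all of $\mathbb R^d$. So its $\mu_i$-measure is at least $\tau$. Induct on $i$. ∎

Approximate centerpoints can be computed efficiently [9]. Appendix A.1 gives a short proof of the version we need.

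**Lemma 2.3.** *There are $N_0=O(n^9)$ and $\tau_0=\Omega(n^{-3})$ with the following property. Given $N_0$ iid samples from any distribution $\mu$ on $X$, one can find in polynomial time a point that has depth at least $\tau_0$ for $\mu$ with probability at least $0.9$.*

**Selecting a hypothesis.** From now on, put $\varepsilon_1=\min\{\varepsilon,1/(2q)\}$ and $\varepsilon_0=\lambda\varepsilon_1/(4q)$. The next lemma is proved in Appendix A.2. It rests on a variant of the bag-to-instance bound of [8].

**Lemma 2.4.** *Suppose a procedure returns an LTF with $\mathrm{err}\le\varepsilon_0$ with probability at least $p$. Then $O(\log(2/\delta)/p)$ runs and $O(\log(2/(p\delta))/(\lambda\varepsilon_1))$ further bags yield an $\varepsilon$-accurate LTF with probability at least $1-\delta$.*

## 3 Learning from two almost pure sources

A *$\gamma$-source for label $a$* is a sampling procedure that outputs an instance or nothing, independently on each call, such that

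1. it outputs an instance of label $a$ with probability at least $\gamma$;
2. it outputs each instance $x$ of label $a$ with probability at most $\mathcal D_a(x)$;
3. it outputs an instance of label $1-a$ with probability at most $\gamma/(100N_0)$.

A source may cover only a tiny part of its class. The following subroutine nevertheless learns to any accuracy. We write $z^{[j]}$ for $j$ copies of the argument $z$.

> **Algorithm 1.** Input: $\mathcal P$, and a $\gamma$-source for each label.
>
> 1. For $a\in\{0,1\}$, call the source for $a$ a total of $\lceil10N_0/\gamma\rceil$ times. Apply Lemma 2.3 to the first $N_0$ outputs to get $z_a$.
> 2. Draw $m(n^q,\beta)$ bags, where $\beta=\varepsilon_0(\tau_0\gamma)^{q-1}$.
> 3. By linear programming, find multi-affine $T_0,T_1$ and an affine $u$ such that $T_0,T_1\le-1$ on all sampled bags and, identically in $x$,
> $$u(x)=-T_1\big(x,z_1^{[k-1]},z_0^{[q-k]}\big)=T_0\big(x,z_1^{[k]},z_0^{[q-k-1]}\big).$$
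> 4. Return $h=\mathsf{pos}(u)$.

**Lemma 3.1.** *With probability at least $1/4$, Algorithm 1 returns an LTF with $\mathrm{err}(h)\le\varepsilon_0$.*

*Proof.* Consider an infinite sequence of calls to the source for $a$. Its outputs of label $a$ are iid from a distribution $\mu$ with $\gamma\mu\le\mathcal D_a$. Three things can go wrong in Step 1.

- The first $N_0$ of these outputs do not all arrive within the allotted calls. By Markov's inequality this has probability at most $0.1$.
- An instance of the wrong label arrives within the allotted calls. This has probability at most $0.11$.
- Lemma 2.3 fails on the first $N_0$ outputs of label $a$. This has probability at most $0.1$.

Otherwise $z_a$ has depth at least $\tau_0$ for $\mu$, and hence at least $\tau_0\gamma$ for $\mathcal D_a$. With probability at least $1-2(0.31)-0.1>1/4$, this holds for both labels and Lemma 2.1 holds in Step 2. Assume so.

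We first check that the program is feasible. A point of positive depth lies in the convex hull of the support, so $L(z_1)\ge1$ and $L(z_0)\le-1$. The function $T^*=(-1)^{q-k+1}\prod_iL(x_i)$ is at most $-1$ on every bag. Moreover,
$$-T^*\big(x,z_1^{[k-1]},z_0^{[q-k]}\big)=c_1L(x),\qquad T^*\big(x,z_1^{[k]},z_0^{[q-k-1]}\big)=c_0L(x)$$
for some $c_0,c_1\ge1$. Thus $T_1=c_0T^*$, $T_0=c_1T^*$ and $u=c_0c_1L$ form a solution.

Now take any solution. If $h(x)=0$, then $T_1(x,z_1^{[k-1]},z_0^{[q-k]})\ge0$. Apply Lemma 2.2 to the last $q-1$ arguments and average over $x\sim\mathcal D_1$. For the legal pattern $y=(1^{[k]},0^{[q-k]})$ this gives
$$\mathcal D_1(h=0)\,(\tau_0\gamma)^{q-1}\le\mathcal D_y(T_1\ge0)\le\beta .$$
So $\mathcal D_1(h=0)\le\varepsilon_0$. The same argument with $T_0$ and $y=(0,1^{[k]},0^{[q-k-1]})$ gives $\mathcal D_0(h=1)\le\varepsilon_0$. ∎

## 4 Proof of Theorem 1.2

Here $q=2r$ is even. For a symmetric matrix $M$ of order $n^r$, define the multi-affine function
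$$T_M(x_1,\dots,x_q)=(\bar x_1\otimes\dots\otimes\bar x_r)^{\mathsf T}M\,(\bar x_{r+1}\otimes\dots\otimes\bar x_q).$$
Set $\gamma=1/(qn)$, $\kappa=\gamma/(100N_0)$ and $\beta=\kappa n^{-(q-1)}/2$.

> **Algorithm 2.** Input: $\mathcal P$, with $k$ and $q-k$ odd.
>
> 1. Draw $m(n^q,\beta)$ bags. Find $M\succeq0$ with $T_M\le-1$ on all of them.
> 2. For each $a\in\{0,1\}$, draw fresh $x_2,\dots,x_q\sim\mathcal D$ and put $R_a=\{x:T_M(x,x_2,\dots,x_q)\ge0\}$.
> 3. Run Algorithm 1. The source for $a$ draws $x\sim\mathcal D$ and outputs it if $x\in R_a$.

**Lemma 4.1.** *Step 1 can be carried out exactly, in time polynomial in $n^q$, $b$ and the number of bags.*

**Lemma 4.2.** *Suppose $M\succeq0$ and $\mathcal D_y(T_M\ge0)\le\beta$ for every legal $y$. Then for each $a$, with probability at least $(2n)^{-q}$,*
$$\mathcal D_a(R_a)\ge1/n\qquad\text{and}\qquad\mathcal D_{1-a}(R_a)\le\kappa .$$

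*Proof (of Theorem 1.2).* By Lemma 2.1, the hypothesis of Lemma 4.2 holds with probability at least $0.9$. Its conclusion then holds for both labels with probability at least $(2n)^{-2q}$. Each class has mass at least $1/q$ under $\mathcal D$, so in that event Step 3 uses two $\gamma$-sources. By Lemma 3.1, one run returns an LTF with $\mathrm{err}\le\varepsilon_0$ with probability at least $(2n)^{-2q}/5$.

A run uses $(qd)^{O(q)}\mathrm{poly}(1/\lambda,1/\varepsilon)$ bags, and time polynomial in this number and $b$. Lemma 2.4 completes the proof. ∎

*Proof (of Lemma 4.1).* Let $v=w^{\otimes r}$. Since $q-k$ is odd, $T_{vv^{\mathsf T}}=\prod_iL(x_i)\le-1$ on every bag. Put $\Lambda=(n2^b)^q$, which bounds $\prod_i\|\bar x_i\|_2$.

Every symmetric matrix within Frobenius distance $1/\Lambda$ of $3vv^{\mathsf T}+I/\Lambda$ is positive semidefinite, and has value at most $-3+1+1=-1$ on every bag. So the feasible set contains a ball of radius $1/\Lambda$ whose center has norm at most $2^{\mathrm{poly}(d,q,b)}$. Both the linear constraints and the semidefinite cone have exact polynomial time separation oracles on rational matrices. The ellipsoid method [23] therefore finds a rational feasible point in the stated time. ∎

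*Proof (of Lemma 4.2).* Choose $v\in\{0,1\}^r$ with $v_1=a$, having $(k+1)/2$ ones if $a=1$ and $(k-1)/2$ ones if $a=0$. This is possible because $k$ is odd and $1\le k\le q-1$. Let $y=(v,v)$. Then $y'=(1-a,y_2,\dots,y_q)$ is legal. By (2), the instances $x_2,\dots,x_q$ have labels $y_2,\dots,y_q$ with probability at least $2^{-q}$. Condition on this event.

Let $o_0,o_1$ be centerpoints of $\mathcal D_0,\mathcal D_1$. The two halves of $y$ agree and $M\succeq0$, so
$$T_M(o_{y_1},\dots,o_{y_q})\ge0 .$$
By Lemma 2.2, $T_M(o_a,x_2,\dots,x_q)\ge0$ with probability at least $n^{-(q-1)}$. In that event $o_a\in R_a$, and so $\mathcal D_a(R_a)\ge1/n$.

On the other hand, $\mathbb E[\mathcal D_{1-a}(R_a)]=\mathcal D_{y'}(T_M\ge0)\le\beta$. Hence $\mathcal D_{1-a}(R_a)>\kappa$ with probability at most $n^{-(q-1)}/2$. Removing the conditioning, both bounds hold with probability at least $2^{-q}n^{-(q-1)}/2\ge(2n)^{-q}$. ∎

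## 5 Proof of Theorem 1.3

We replace semidefiniteness by a nonlinear feature map. Call a $q$-linear form $T$ on $\mathbb R^N$ *bounded* if all its coefficients lie in $[-1,1]$. In that case
$$|T(v_1,\dots,v_q)|\le\prod_i\|v_i\|_1. \tag{3}$$
The following lemma is proved in Section 5.1.

**Lemma 5.1.** *There are explicit $N=n^{O(q\log n)}$ and $\theta=n^{-O(q^2\log n)}$ with the following property. From $\mathrm{poly}(n)$ samples of $\mathcal D$ one can construct a map $\phi:X\to\mathbb Q^N$ with $\|\phi(x)\|_1\le1$, computable in time $\mathrm{poly}(N,b)$. With probability at least $0.9$, some bounded form $T$ satisfies*
$$T(\phi(x_1),\dots,\phi(x_q))\le0\ \text{ on every bag},\qquad T(\mu^{[q]})\ge2\theta,$$
*where $\mu=\mathbb E_{\mathcal D}[\phi]$.*

Fix the legal pattern $y=(1^{[k]},0^{[q-k]})$, and set
$$\theta_i=\theta\Big(1-\frac i{2q}\Big),\quad\omega=\frac\theta{4q},\quad\gamma=\lambda\Big(\frac\omega2\Big)^q,\quad\kappa=\frac{\gamma}{100qN_0},\quad\beta=\frac12\Big(\frac\kappa2\Big)^q .$$
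Write $k_1=k$ and $k_0=q-k$.

> **Algorithm 3.** Input: $\mathcal P$.
>
> 1. Construct $\phi$. Let $\hat\mu$ be its mean on $\lceil100N/\omega^2\rceil$ fresh samples of $\mathcal D$.
> 2. Draw $m(N^q,\beta)$ bags. By linear programming, find a bounded $T$ with $T(\hat\mu^{[q]})\ge\theta$ and $T(\phi(x_1),\dots,\phi(x_q))\le0$ on all of them. Put
> $$F_i(x_1,\dots,x_i)=T\big(\phi(x_1),\dots,\phi(x_i),\hat\mu^{[q-i]}\big).$$
> 3. Choose $i\in\{0,\dots,q-1\}$ uniformly and draw $x_1,\dots,x_i\sim\mathcal D$. Put $a=1-y_{i+1}$ and $R=\{x:F_{i+1}(x_1,\dots,x_i,x)\ge\theta_{i+1}\}$.
> 4. Run Algorithm 1. The source for $a$ draws $x\sim\mathcal D$ and outputs it if $x\in R$. The source for $1-a$ draws a bag, and outputs its last instance if its first $k_a$ instances lie in $R$.

**Lemma 5.2.** *With probability at least $(\kappa/4)^q/(2q)$, Step 3 produces $R$ with $\mathcal D_a(R)\ge\omega$ and $\mathcal D_{1-a}(R)\le\kappa$.*

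*Proof (of Theorem 1.3).* Suppose $R$ is as in Lemma 5.2. We check that Step 4 uses two $\gamma$-sources. Each outputs any given $x$ with probability at most $\mathcal D(x)\le\mathcal D_{f(x)}(x)$.

The first source outputs label $a$ with probability at least $\omega/q\ge\gamma$, and label $1-a$ with probability at most $\kappa$.

For the second source, apply (1) to the legal pattern that begins with $k_a$ copies of $a$. It shows that label $1-a$ is output with probability at least $\lambda2^{-q}\omega^{k_a}\ge\gamma$. A bag has only $k_a$ instances of label $a$. So if the output has label $a$, one of the first $k_a$ instances has label $1-a$ and lies in $R$. This has probability at most $q\kappa=\gamma/(100N_0)$.

By Lemma 3.1, a run succeeds with probability at least $(\kappa/4)^q/(8q)$. Both $1/\gamma$ and $1/\kappa$ are at most $n^{O(q^3\log n)}/\lambda$. Hence the inverse success probability, the sample sizes and the sizes of the linear programs are all at most $n^{O(q^4\log n)}\lambda^{-O(q)}\mathrm{poly}(1/\varepsilon)$. Apply Lemma 2.4. ∎

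*Proof (of Lemma 5.2).* Since $\|\phi\|_2\le1$, we have $\mathbb E\|\hat\mu-\mu\|_1\le\sqrt N\,\mathbb E\|\hat\mu-\mu\|_2\le\omega/10$. So with probability at least $0.7$, we have $\|\hat\mu-\mu\|_1\le\omega$ and the conclusions of Lemmas 5.1 and 2.1 hold. Assume so. By (3), the form of Lemma 5.1 has $T(\hat\mu^{[q]})\ge2\theta-q\omega\ge\theta$. Thus Step 2 finds a solution.

Call $(x_1,\dots,x_i)$ *alive* if $F_j(x_1,\dots,x_j)\ge\theta_j$ for all $j\le i$. The empty tuple is alive. For an alive tuple with $i<q$, (3) gives
$$\mathbb E_{x\sim\mathcal D}F_{i+1}(x_1,\dots,x_i,x)\ge\theta_i-\omega=\theta_{i+1}+\omega .$$
Since $F_{i+1}\le1$ and $\theta_{i+1}>0$, the region $R$ of this tuple has $\mathcal D(R)\ge\omega$.

Let $p_i$ be the probability that the first $i$ entries of a draw from $\mathcal D_y$ are alive. Then $p_0=1$. Also $p_q\le\beta<(\kappa/2)^q$, because $\theta_q>0$. Take the least $i$ with $p_{i+1}<(\kappa/2)^{i+1}$. Then $p_i\ge(\kappa/2)^i$, and
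$$\mathbb E\big[\mathcal D_{y_{i+1}}(R)\ \big|\ (x_1,\dots,x_i)\text{ alive}\big]=p_{i+1}/p_i<\kappa/2 .$$
So with probability at least $p_i/2\ge(\kappa/2)^q$, the tuple is alive and $\mathcal D_{1-a}(R)\le\kappa$. Since $\kappa<\omega\le\mathcal D(R)$, this forces $\mathcal D_a(R)\ge\omega$.

Step 3 picks this $i$ with probability $1/q$. By (2), its instances have labels $y_1,\dots,y_i$ with probability at least $2^{-q}$. Multiplying the probabilities proves the lemma. ∎

### 5.1 Proof of Lemma 5.1

We use the algorithmic Forster transform of Diakonikolas, Kane and Tzamos. Its conclusion is invariant under positive rescaling of the points, so we may state it for multisets of rational vectors.

**Theorem 5.3 ([11, Theorem 1.4]).** *Given a finite multiset $S\subset\mathbb Q^n\setminus\{0\}$, one can compute in polynomial time a nonzero subspace $V$ and an invertible linear map $A:V\to V$ with the following properties. The subspace contains at least a $\dim(V)/n$ fraction of $S$. The vectors $Av/\|Av\|_2$, for $v\in S\cap V$, have second moment matrix at least $I_V/(2\dim V)$.*

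**Normalization.** Apply the theorem to the vectors $\bar x$ of $O(n^4)$ samples from $\mathcal D$. Put $\psi(x)=A\bar x/\|A\bar x\|_1$ if $\bar x\in V$, and $\psi(x)=0$ otherwise.

The function $L$ vanishes on no instance, so $w$ is not orthogonal to $V$. Hence there are a unit vector $u\in V$ and a constant $c>0$ with $u^{\mathsf T}Av=c\,w^{\mathsf T}v$ for all $v\in V$. Let $g=u^{\mathsf T}\psi$. Then $|g|\le1$, $g\ge0$ on positive instances, and $g\le0$ on negative ones.

The function $\mathbf 1[\bar x\in V]\,(u^{\mathsf T}A\bar x)^2/\|A\bar x\|_2^2$ takes values in $[0,1]$ and has sample mean at least $1/(2n)$. So the set
$$\{x:\ \bar x\in V,\ (u^{\mathsf T}A\bar x)^2\ge\|A\bar x\|_2^2/(4n)\}$$
contains at least a $1/(4n)$ fraction of the sample. Sets of this kind are intersections of two quadratic thresholds, and have VC dimension $O(n^2)$. By (VC2), with probability at least $0.9$ the set has $\mathcal D$-measure at least $1/(8n)$. On it, $g^2\ge1/(4n^2)$. Therefore
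$$\mathbb E_{\mathcal D}[g^2]\ge1/\Delta,\qquad\text{where }\Delta=32n^3 .$$

**Reweighting.** Let $m_j=\mathbb E_{\mathcal D}[g^{2j}]$, with $m_0=1$, and let $\rho_j=m_{j+1}/m_j$. By the Cauchy–Schwarz inequality the $\rho_j$ are nondecreasing, and they lie in $[1/\Delta,1]$. Put $J=\lceil2q\ln\Delta\rceil$. Since $(1+1/q)^J\ge\Delta$, some $j<J$ has $\rho_{j+1}\le(1+1/q)\rho_j$. Fix such a $j$, put $\alpha=g/\sqrt{\rho_j}$, and define
$$U_s=\frac{g^{2j}}{m_j}(1+s\alpha)^2\quad(s=\pm1),\qquad W=\frac{g^{2j}}{m_j}(1-\alpha^2)^2 .$$
Expanding the squares gives
$$\mathbb EU_{1}+\mathbb EU_{-1}=4,\qquad\mathbb EW=\rho_{j+1}/\rho_j-1\le1/q .$$
Choose $s$ so that $U=U_s$ has mean at least $2$, and let
$$G(x_1,\dots,x_q)=\prod_iU(x_i)-\sum_iW(x_i)\prod_{l\ne i}U(x_l).$$

A bag contains both labels, so it has an instance with $s\alpha\le0$. At that instance $W=U(1-s\alpha)^2\ge U$. As $U,W\ge0$, it follows that $G\le0$ on every bag. On independent instances, however,
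$$\mathbb E_{\mathcal D^q}[G]=(\mathbb EU)^{q-1}(\mathbb EU-q\,\mathbb EW)\ge2 .$$

**Linearization.** Put $t=2J+2$, and let
$$\phi(x)=\frac1{t+1}\big(1,\psi(x),\psi(x)^{\otimes2},\dots,\psi(x)^{\otimes t}\big).$$
Computing $\phi$ requires no knowledge of $u$, $j$ or $s$. We have $\|\phi\|_1\le1$ and $N\le(t+1)n^t$.

Both $U$ and $W$ are polynomials in $g$ of degree at most $t$. Their coefficients have absolute value at most $2/(m_j\rho_j^2)\le2\Delta^{J+1}$. Also $g^i=\langle u^{\otimes i},\psi^{\otimes i}\rangle$ and $\|u\|_\infty\le1$. So $U$ and $W$ are linear in $\phi$, with coefficients of absolute value at most $K=2(t+1)\Delta^{J+1}$.

Take $\theta=1/((q+1)K^q)$. Then $\theta G=T(\phi(x_1),\dots,\phi(x_q))$ for a bounded form $T$, and $T(\mu^{[q]})=\theta\,\mathbb E_{\mathcal D^q}[G]\ge2\theta$. ∎

## 6 Proof of Theorem 1.4

By exchanging the labels we may assume $k\ge q/2$. Put $\ell=k+1$, and call elements of $\{\pm1\}^\ell$ *blocks*. The following lemma is proved in Section 6.1.

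**Lemma 6.1.** *There is a polynomial $P$ on $\{\pm1\}^\ell$, of degree at most $r=O(\sqrt{q\log(q/\xi)})$, and a $(1-\xi)$-weakly dependent $(q,k)$-bag distribution $\Pi$ for $\mathsf{pos}(P)$, such that any $k$ of the $q\ell$ bits of a bag are independent and uniform.*

*Proof (of Theorem 1.4).* Let $v=\lfloor d^{1/r}\rfloor-1$, and let $\sigma\in\{\pm1\}^v$ be secret. Encode a block $y$ by a pair $(\iota,s)$, where $\iota\in[v]^\ell$ is uniform and $s_j=y_j\sigma_{\iota_j}$.

The feature-vector of $(\iota,s)$ lists the coefficients of the multilinear polynomial $\sigma\mapsto P(s_1\sigma_{\iota_1},\dots,s_\ell\sigma_{\iota_\ell})$. It has at most $(v+1)^r\le d$ entries, and we pad it with zeros. Its bit length per entry is bounded in terms of $q$ and $\xi$. The label is an LTF of this vector, whose weights are the monomials of $\sigma$.

Draw a bag from $\Pi$ and encode its blocks independently. The resulting distribution $\mathcal P_\sigma$ is $(1-\xi)$-weakly dependent, since the encoding maps the oracle of $\Pi$ to the oracle of $\mathcal P_\sigma$. It only helps the algorithm if we regard queries and hypotheses as functions of the pairs.

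Let $\mathcal U$ be the uniform distribution on $q$-tuples of pairs, and index the bits of a bag by $[q\ell]$. Write $\widehat\Pi(S)=\mathbb E_\Pi\prod_{j\in S}y_j$. For a query $\varphi$, expanding the density of $\mathcal P_\sigma$ gives
$$\mathbb E_{\mathcal P_\sigma}\varphi-\mathbb E_{\mathcal U}\varphi=\sum_{|S|>k}\widehat\Pi(S)\ \mathbb E_{\mathcal U}\Big[\varphi\prod_{j\in S}s_j\sigma_{\iota_j}\Big]. \tag{4}$$
Square the last expectation and average over uniform $\sigma$. The result is at most the probability that, among $2|S|$ independent uniform indices, every value occurs an even number of times. This is at most $(2|S|-1)!!\,v^{-|S|}$. So (4) has mean square at most $Cv^{-(k+1)}$, where $C$ depends only on $q$.

The same calculation applies to a single block, now summing over all nonempty $S$. It shows that for any fixed $h$, the difference $\mathbb E_{\mathcal D_1}h-\mathbb E_{\mathcal D_0}h$ has mean square at most $C/v$, after enlarging $C$.

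Let the SQ oracle answer $\mathbb E_{\mathcal U}\varphi$ whenever that answer is valid, and answer exactly otherwise. Fix the algorithm's coins, and consider the run in which every answer is $\mathbb E_{\mathcal U}\varphi$. Its queries and its output $h$ do not depend on $\sigma$. By Markov's inequality, the actual run differs from it with probability at most $QCv^{-(k+1)}/\zeta^2$ over $\sigma$.

A $\frac14$-accurate $h$ has $|\mathbb E_{\mathcal D_1}h-\mathbb E_{\mathcal D_0}h|\ge1/2$, which has probability at most $4C/v$. Therefore
$$\frac23\le\frac{QC}{\zeta^2v^{k+1}}+\frac{4C}v .$$
For large $d$ this gives $Q/\zeta^2\ge v^{k+1}/(2C)\ge d^{k/r}$. Finally, $k/r=\Omega(\sqrt{q/\log(q/\xi)})$. ∎

### 6.1 Proof of Lemma 6.1

**Blocks.** Let $|y|$ be the number of entries of $y$ equal to $-1$. Put $\rho=\lceil\sqrt{\ell\ln(16q/\xi)}\rceil$, and let $Z$ be the set of even $j\in[0,\ell]$ with $|j-\ell/2|\le\rho$. The polynomial
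$$P(y)=2\prod_{j\in Z}(|y|-j)^2-1$$
has degree at most $r=2\rho+2$. A block has label $0$ exactly when $|y|\in Z$.

Let $\mathcal A$ be uniform on blocks with $|y|$ odd, and let $\nu$ be uniform on blocks with $|y|$ even. Write $\nu=(1-\eta)\mathcal B+\eta\,\mathcal C$, where $\mathcal B$ is supported on negative blocks and $\mathcal C$ on positive ones. If $\eta=0$, take $\mathcal C=\mathcal A$. Hoeffding's inequality gives $\eta\le4e^{-2\rho^2/\ell}\le\xi/(2q)$. Hence $\eta'=\eta/(1-\eta)\le\xi/q$.

For nonempty $S\subsetneq[\ell]$, the Fourier coefficients of $\mathcal A$ and $\nu$ at $S$ vanish. So for such $S$,
$$\widehat{\mathcal A}(S)=0,\qquad\widehat{\mathcal B}(S)=-\eta'\,\widehat{\mathcal C}(S). \tag{5}$$

**Bags.** Put $m=q-k$. Let
$$H(z)=\sum_{j=0}^k h_jz^j,\qquad h_j=\binom{m+j-1}j\eta'^{\,j},$$
be the degree $k$ truncation of $(1-\eta'z)^{-m}$. Define $\pi_0,\dots,\pi_k$ by $\sum_i\pi_i(1+z)^i=H(z)$. Then $\sum_i\pi_i=1$ and
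$$\pi_i=\sum_{j=i}^k(-1)^{j-i}\binom jih_j .$$
In absolute value, term $j+1$ of this alternating sum is term $j$ times $(m+j)\eta'/(j+1-i)$, which is at most $q\eta'\le\xi$. Therefore
$$\pi_i\ge(1-\xi)h_i\ge0. \tag{6}$$

To sample $\Pi$, first draw $J\sim\pi$. Then draw $m$ blocks from $\mathcal B$, $J$ from $\mathcal C$ and $k-J$ from $\mathcal A$, all independently, and shuffle them. Every bag has exactly $k$ positives.

**Weak dependence.** We have $\mathbb EJ=H'(0)=m\eta'$. So the negative marginal is $\mathcal B$, and the positive marginal is $(1-p)\mathcal A+p\,\mathcal C$ with $p=m\eta'/k$. The oracle is therefore sampled by the same procedure as $\Pi$, but with $J\sim\mathrm{Binomial}(k,p)$. Under that law,
$$\Pr[J=i]\le\binom kip^i\le\frac{(m\eta')^i}{i!}\le h_i .$$
By (6), $\Pi$ is $(1-\xi)$-weakly dependent.

**Uniformity.** Let $t_i$ be $0$, $-\eta'$ or $1$ according as block $i$ is drawn from $\mathcal A$, $\mathcal B$ or $\mathcal C$. Then
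$$\mathbb E\prod_{i=1}^q(1+t_iz)=(1-\eta'z)^mH(z)\equiv1\pmod{z^{k+1}} .$$
The $t_i$ are exchangeable, so $\mathbb E\prod_{i\in I}t_i=0$ whenever $1\le|I|\le k$.

Now take a set $S$ of between $1$ and $k$ bits. Let $S_i$ be its part in block $i$, and let $I=\{i:S_i\ne\emptyset\}$. Each $S_i$ is a proper subset of $[\ell]$, so (5) gives
$$\widehat\Pi(S)=\mathbb E\Big[\prod_{i\in I}t_i\Big]\prod_{i\in I}\widehat{\mathcal C}(S_i)=0 .$$
Thus any $k$ bits are independent and uniform. ∎

## 7 Conclusion and Future work

For bags of fixed size, learning LTFs from label proportions requires no assumption on the feature distribution, and only a little randomness in how the bags are formed.

Two gaps remain. When $k$ or $q-k$ is even, our algorithm is quasi-polynomial, and we do not know whether polynomial time is possible even for $(q,k)=(3,1)$. When both are odd, our exponent of $d$ is $O(q)$, while the lower bound is $\widetilde\Omega(\sqrt q)$ and applies only to SQ algorithms. It would also be interesting to tolerate errors in the reported label proportions.

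## A Useful Tools

### A.1 Proof of Lemma 2.3

Let $s=Cn^3$ for a large integer constant $C$. Put $N_0=s^3$ and $\tau_0=1/(2s)$. Split the sample into $s^2$ groups of size $s$. By linear programming, find a point $z$ that lies in the convex hull of every group.

By (VC1), a union bound over the groups, and (VC2), two things hold with probability at least $0.9$. First, every group meets every closed halfspace of measure at least $1/n$. Second, the whole sample estimates the measure of every closed halfspace to within $1/(2s)$.

By the first property, no closed halfspace containing a centerpoint misses a group. So a centerpoint lies in all the convex hulls, and the program is feasible. Any closed halfspace containing a solution $z$ contains a point of every group, and hence at least a $1/s$ fraction of the sample. By the second property, its measure is at least $1/(2s)$. ∎

### A.2 Proof of Lemma 2.4

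Let $e(h)$ be the probability that $h$ fails to satisfy a bag from $\mathcal P$. A union bound gives $e(h)\le q\cdot\mathrm{err}(h)$. So with probability at least $1-\delta/2$, some run returns a candidate with $e\le\lambda\varepsilon_1/4$. Output the candidate $h$ that satisfies the most fresh bags. By the multiplicative Chernoff bound, $e(h)\le\lambda\varepsilon_1$, except with a further probability $\delta/2$.

By weak dependence, $h$ then satisfies an oracle bag with probability at least $1-\varepsilon_1$. In an oracle bag, the count $\sum_ih(x_i)$ is a sum of independent bits. Condition on all of them except one bit that comes from $\mathcal D_a$. At most one value of that bit makes the count equal to $k$. Hence for each $a$ there is $c_a\in\{0,1\}$ with $\mathcal D_a(h=c_a)\ge1-\varepsilon_1$.

The count therefore equals $kc_1+(q-k)c_0$ with probability at least $1-q\varepsilon_1$. Since $(q+1)\varepsilon_1<1$, this number must be $k$. So either $(c_1,c_0)=(1,0)$, or $(c_1,c_0)=(0,1)$ and $k=q/2$. In both cases $h$ is $\varepsilon$-accurate. ∎
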